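\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\CX}{\mathcal{X}}
\newcommand{\CY}{\mathcal{Y}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\uhat}{\widehat{u}}
\newcommand{\mfz}{\mathfrak{z}}

\title{Ergodicity of Optimal Particle Filters\\ by Ensemble Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Particle filters estimate the state of a partially observed dynamical system by moving, weighting and resampling an ensemble. Kelly and Stuart proved that, for conditionally Gaussian models with bounded drift, the optimal particle filter with any fixed number $N$ of particles forgets its initialization exponentially fast, for almost every realization of the data. We give a short proof of this theorem. Whatever the weights, resampling collapses the ensemble onto a single particle with probability at least $N^{1-N}$, and the law of that particle has a component which does not depend on the previous ensemble. The resulting contraction constant is deterministic. Hence the likelihood need not be estimated, no law of large numbers is required, and the bound holds at every time and for every data sequence. The Gaussianized optimal particle filter is also covered.
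\end{abstract}

\section{Introduction}

\subsection{Background and Literature Review}

Data assimilation algorithms are often run with few particles, so it is useful to know which of their properties hold at fixed ensemble size. One such property is ergodicity: two ensembles which start in different places and receive the same data should become close in law. We study it for the optimal particle filter (OPF), described in \cite{DGA}, and for the variant which resamples before moving the particles. The variant goes back to \cite{PS} and is called the Gaussianized optimal particle filter (GOPF) in \cite{KS}.

Kelly and Stuart proved that both filters are ergodic, conditionally on the data \cite[Theorems 4.2 and 4.3]{KS}. For the OPF they work on the event that \emph{every} particle survives resampling. This calls for a lower bound on each weight, and for a comparison of the joint law of the $N$ proposals with a fixed Gaussian. Both bounds deteriorate when the observation is large. The minorization constants are therefore random, and their product is controlled by using the model for the data, the law of large numbers and a moment estimate.

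Forgetting by the ensemble has also been proved by Tadi\'c and Doucet \cite{TD} and by Karjalainen, Lee, Singh and Vihola \cite{KLSV}, when the transition densities and likelihoods are bounded above and away from zero. The latter paper obtains the optimal forgetting time $O(\log N)$. It also has a short argument for fixed $N$ \cite[Lemmas 3.4, 3.5 and 3.9(a)]{KLSV}, based on conditional independence of the new particles. That argument adapts readily to the GOPF. It does not apply directly to the OPF, whose new particles may be copies of one another. One can restore independence by passing to (parent, proposal) pairs, but the mutation kernel then copies a coordinate and does not contract in one step.

\subsection{Our Contributions}

We prove the theorem of Kelly and Stuart by working on the event that \emph{only one} particle survives. Its probability is $\sum_m (w^{(m)})^N$, which is at least $N^{1-N}$ for any weights $w^{(m)}$. We also let the minorizing measure move with the observation. Since the observation only translates the proposals, it then drops out of the minorization constant. These two choices remove the weight estimates, the Gaussian computation and the whole analysis of random constants. What remains is one chain of inequalities, \eqref{e:minor}, followed by Doeblin's classical argument \cite[Chapter 16]{MT}, which we write out. The conclusion is stronger than the original, being non-asymptotic and uniform in the data and the initial ensemble.

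Regeneration at times when all particles have the same parent is a known device for branching-selection systems. In particular, Comets, Quastel and Ram\'irez \cite[Proposition 2.1]{CQR} use it, with the bound $N^{-N}$, for a model of travelling fronts. Our contribution is to see that this device frees the OPF argument from the data. We claim no new idea for the GOPF, where we use the product argument of \cite{KLSV}. For completeness we also include the accuracy theorems of \cite{KS}, whose proofs were already short. The results of that paper on the true filter and on the limit $N\to\infty$ are not considered here.

\subsection{Structure of Article and Notation}

Section \ref{s:pf} defines the model and the filters. Section \ref{s:erg} proves ergodicity and then compares constants with \cite{KS}. Section \ref{s:acc} concerns accuracy.

The state space is $\CX=\mathbb{R}^d$ and the observation space $\CY$ is also Euclidean. We write $\CN(b,A)$ for a Gaussian law and $|x|_A=|A^{-1/2}x|$. For measures, $\mu\ge\nu$ means that $\mu(A)\ge\nu(A)$ for all Borel sets $A$. For probability measures,
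\[
\dtv(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|=\tfrac12\sup_{|h|\le1}|\mu(h)-\nu(h)|.
\]
Given kernels $q_1,q_2,\dots$, we write $q^k=q_1\cdots q_k$ for their composition, with $q^0$ the identity.

\section{Particle Filters With Resampling}\label{s:pf}

\subsection{Set-Up}

The filters are built from the following model, as in \cite[Assumption 2.1]{KS}.

\begin{ass}\label{a:model}
The signal and observations are modelled by
\[
x_k=\psi(x_{k-1})+\xi_k,\qquad y_k=Hx_k+\eta_k,
\]
with $\psi:\CX\to\CX$ bounded and measurable and $H:\CX\to\CY$ linear. The noises $\xi_k\sim\CN(0,\Sigma)$ and $\eta_k\sim\CN(0,\Gamma)$ are independent, and $\Sigma,\Gamma$ are positive definite.
\end{ass}

Put
\[
S=H\Sigma H^*+\Gamma,\quad K=\Sigma H^*S^{-1},\quad
C=(\Sigma^{-1}+H^*\Gamma^{-1}H)^{-1},\quad F=(I-KH)\psi .
\]
Then $C$ is positive definite and $F$ is bounded. From now on $y_1,y_2,\dots$ is an arbitrary sequence in $\CY$, which need not come from the model. The weights of an ensemble $u=(u^{(1)},\dots,u^{(N)})\in\CX^N$ are
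\[
w_k^{(m)}(u)\propto\exp\Bigl(-\tfrac12|y_k-H\psi(u^{(m)})|_S^2\Bigr),
\qquad \sum_{m=1}^N w_k^{(m)}(u)=1 .
\]

\subsection{The Two Optimal Filters}

Suppose that the ensemble at time $k-1$ is $u$. Both filters draw noises $\zeta_k^{(1)},\dots,\zeta_k^{(N)}\sim\CN(0,C)$ and indices $a_1,\dots,a_N$ with $\bbP(a_n=m)=w_k^{(m)}(u)$. Given $u$, these $2N$ variables are independent of each other and of the past. The OPF forms proposals and resamples them:
\begin{equation}\label{e:opf}
\uhat_k^{(m)}=F(u^{(m)})+Ky_k+\zeta_k^{(m)},\qquad u_k^{(n)}=\uhat_k^{(a_n)} .
\end{equation}
The GOPF resamples first:
\begin{equation}\label{e:gopf}
u_k^{(n)}=F(u^{(a_n)})+Ky_k+\zeta_k^{(n)} .
\end{equation}
These are the recursions (3.7) and (3.12) of \cite{KS}, written with indices. Each defines a Markov chain $u_k$ on $\CX^N$. We denote its kernel from time $k-1$ to time $k$ by $q_k$, so that $q^k(z,\cdot)$ is the law of $u_k$ when $u_0=z$.

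\section{Ergodicity for Optimal Particle Filters}\label{s:erg}

Let $\varphi$ be the density of $\CN(0,C)$ and define
\[
g(x)=\inf_{v\in\CX}\varphi\bigl(x-F(v)\bigr),\qquad \delta=\int_\CX g(x)\,dx .
\]
The function $g$ is Borel, being an infimum of continuous functions, and it is positive because $F$ is bounded. Thus $\delta\in(0,1]$, and $\delta$ depends only on the model. Let $\nu_k$ be the probability measure with density $\delta^{-1}g(\,\cdot-Ky_k)$. By the definition of $g$,
\begin{equation}\label{e:one}
\CN\bigl(F(v)+Ky_k,\,C\bigr)\ge\delta\,\nu_k\qquad\text{for all }v\in\CX .
\end{equation}

\subsection{Optimal Particle Filter}

\begin{thm}\label{t:opf}
Under Assumption \ref{a:model}, for every data sequence, all $N,k\ge1$ and all $z,z'\in\CX^N$, the OPF satisfies
\[
\dtv\bigl(q^k(z,\cdot),q^k(z',\cdot)\bigr)\le\bigl(1-\delta N^{1-N}\bigr)^k .
\]
\end{thm}

\begin{proof}
\emph{Step A: minorization.} Let $\bbQ_k$ be the law of $(X,\dots,X)\in\CX^N$, where $X\sim\nu_k$. Fix $u_{k-1}=u$. The events $\{a_1=\dots=a_N=m\}$, $1\le m\le N$, are disjoint, have probabilities $w_k^{(m)}(u)^N$, and are independent of the proposals. Using \eqref{e:one} and then Jensen's inequality, we obtain
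\begin{equation}\label{e:minor}
\begin{aligned}
q_k(u,A)&\ge\sum_{m=1}^N w_k^{(m)}(u)^N\;\bbP\bigl((\uhat_k^{(m)},\dots,\uhat_k^{(m)})\in A\bigr)\\
&\ge\delta\,\bbQ_k(A)\sum_{m=1}^N w_k^{(m)}(u)^N\;\ge\;\delta N^{1-N}\,\bbQ_k(A).
\end{aligned}
\end{equation}

\emph{Step B: Doeblin's argument.} With $\epsilon=\delta N^{1-N}$ we can now write $q_k(u,\cdot)=\epsilon\,\bbQ_k+R_k(u,\cdot)$, where $R_k$ is a nonnegative kernel of total mass $1-\epsilon$. The term $\epsilon\,\bbQ_k$ does not depend on $u$, so it vanishes when integrated against a difference of two probability measures. Hence, by induction on $k$,
\[
q^k(z,A)-q^k(z',A)=R^k(z,A)-R^k(z',A).
\]
Both terms on the right lie in $[0,(1-\epsilon)^k]$.
\end{proof}

\subsection{Gaussianized Optimal Filter}

\begin{thm}\label{t:gopf}
Under Assumption \ref{a:model}, for every data sequence, all $N,k\ge1$ and all $z,z'\in\CX^N$, the GOPF satisfies
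\[
\dtv\bigl(q^k(z,\cdot),q^k(z',\cdot)\bigr)\le(1-\delta^N)^k .
\]
\end{thm}

\begin{proof}
Given $u$, the particles \eqref{e:gopf} are independent, and the law of each is a mixture of the Gaussians in \eqref{e:one}. Thus $q_k(u,\cdot)\ge\delta^N\nu_k^{\otimes N}$, and Step B applies.
\end{proof}

\subsection{Comparison With the Original Theorem}

Taking $k$th roots gives the statements of Kelly and Stuart.

\begin{cor}[{\cite[Theorems 4.2 and 4.3]{KS}}]\label{c:KS}
Under Assumption \ref{a:model}, for either filter and each $N\ge1$ there is a deterministic $\mfz_N\in(0,1)$ such that
\[
\limsup_{k\to\infty}\dtv\bigl(q^k(z,\cdot),q^k(z',\cdot)\bigr)^{1/k}\le\mfz_N
\qquad\text{for all }z,z'\in\CX^N .
\]
This holds for every data sequence, and so almost surely under any law for the data.
\end{cor}

The case treated in \cite{KS} has $z=(z_0,\dots,z_0)$, $z'=(z_0',\dots,z_0')$ and data generated by \eqref{e:data} below. The proof of their theorem is now complete. The following remarks concern only the size of the constants.

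\begin{rmk}
Suppose that $|F(v)-b|_C\le\rho$ for some $b$ and all $v$. Then $\frac12|x-F(v)|_C^2\le|x-b|_C^2+\rho^2$, and integration gives $\delta\ge2^{-d/2}e^{-\rho^2}$. So Theorem \ref{t:opf} incurs the dimensional factor $2^{-d/2}$ once, while the minorization constant in \cite{KS} contains $2^{-dN/2}$.
\end{rmk}

\begin{rmk}
For a fixed model and observation, the constant in \cite{KS} decays exponentially in $N$, and so exceeds $\delta N^{1-N}$ for very large $N$. It can be recovered by keeping more terms in \eqref{e:minor}. Let $N\ge2$ and $p_k=N!\inf_u\prod_m w_k^{(m)}(u)$. Adding the events used in \cite{KS}, on which $(a_1,\dots,a_N)$ is a permutation, gives
\[
q_k(u,\cdot)\ge\delta N^{1-N}\bbQ_k+p_k\delta^N\nu_k^{\otimes N}.
\]
Step B, with $\epsilon$ depending on time, then yields the bound $\prod_{j=1}^k(1-\delta N^{1-N}-p_j\delta^N)$. The argument of \cite{KS} multiplies a lower bound for $p_k$ by the mass of a common lower bound for the joint densities of the proposals. That mass is at most $\delta^N$, because the infimum of these densities over $u$ is $\prod_n g(x^{(n)}-Ky_k)$. Our product bound is therefore at least as good as the one that argument provides. For the same reason, so is Theorem \ref{t:gopf}.
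\end{rmk}

\begin{rmk}
If $N\ge2$ and $H\psi$ is not constant, no one-step minorization of the OPF which is uniform in the data can improve on \eqref{e:minor} by more than the factor $\delta^{-1}$. Indeed, write $q_y$ for the kernel with observation $y$, and suppose that $q_y(u,\cdot)\ge\epsilon\,\bbQ_y$ for all $u$ and $y$, with $\bbQ_y$ a probability measure. Let $D=\{(x,\dots,x):x\in\CX\}$. The proposals are almost surely distinct, so $q_y(u,D)=\sum_m w^{(m)}(u)^N$. Choose $v,v'$ with $h=H\psi(v')-H\psi(v)\ne0$, and put
\[
u=(v,\dots,v),\qquad u'=(v',v,\dots,v),\qquad y=H\psi(v)+th .
\]
The weights of $u$ are equal, while $w^{(1)}(u')/w^{(m)}(u')=\exp\bigl((t-\frac12)|h|_S^2\bigr)$ for $m\ge2$. Hence $\epsilon\le q_y(u,D)+q_y(u',D^c)\to N^{1-N}$ as $t\to\infty$.
\end{rmk}

\section{Accuracy for Optimal Particle Filters}\label{s:acc}

This section is independent of the previous one. Let $\Sigma=r^2\gamma^2\Sigma_0$ and $\Gamma=\gamma^2\Gamma_0$, with $r,\Sigma_0,\Gamma_0$ fixed. Then $K$, $F$ and $\gamma^{-2}C$ do not depend on $\gamma>0$. As in \cite[Assumption 2.2]{KS}, let the data be generated by
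\begin{equation}\label{e:data}
x_k^\dagger=\psi(x_{k-1}^\dagger)+r\gamma\,\xi_k^\dagger,\qquad
y_k=Hx_k^\dagger+\gamma\,\eta_k^\dagger .
\end{equation}
Here $x_0^\dagger$ is fixed, and $\xi_k^\dagger\sim\CN(0,\Sigma_*)$ and $\eta_k^\dagger\sim\CN(0,\Gamma_*)$ have fixed positive semidefinite covariances. These noises are independent of each other and of the $\zeta_k^{(m)}$. We follow \cite{KS} in estimating the largest error in the ensemble, and use Minkowski's inequality to handle an arbitrary norm.

\begin{thm}[{\cite[Theorems 5.1 and 5.2]{KS}}]
Let Assumption \ref{a:model} hold, and let $F$ have Lipschitz constant $\alpha<1$ in a norm $\|\cdot\|$. For either filter, driven by \eqref{e:data}, there is a constant $c$ independent of $\gamma$ such that
\[
\limsup_{k\to\infty}\bbE\max_n\|u_k^{(n)}-x_k^\dagger\|^2\le c\gamma^2 .
\]
\end{thm}

\begin{proof}
Splitting $x_k^\dagger=(I-KH)x_k^\dagger+KHx_k^\dagger$ gives
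\[
x_k^\dagger=F(x_{k-1}^\dagger)+Ky_k+\gamma\theta_k,\qquad
\theta_k=r(I-KH)\xi_k^\dagger-K\eta_k^\dagger .
\]
In both filters each new particle equals $F(u_{k-1}^{(j)})+Ky_k+\zeta_k^{(m)}$ for some $j$ and $m$. So $e_k=\max_n\|u_k^{(n)}-x_k^\dagger\|$ satisfies
\[
e_k\le\alpha e_{k-1}+\gamma W_k,\qquad W_k=\max_m\|\gamma^{-1}\zeta_k^{(m)}-\theta_k\| .
\]
The number $\beta=(\bbE W_k^2)^{1/2}$ is finite and depends on neither $k$ nor $\gamma$, and $\bbE e_1^2<\infty$ because $F$ is bounded. Minkowski's inequality gives $(\bbE e_k^2)^{1/2}\le\alpha(\bbE e_{k-1}^2)^{1/2}+\gamma\beta$. Iterating proves the claim with $c=\beta^2/(1-\alpha)^2$.
\end{proof}

\end{document}
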